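# On the Limits of Rounding and Covering Poisson Multinomial Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson multinomial distribution (PMD) records how $n$ independent balls, each with its own probability vector, fall into $k$ bins. Daskalakis, Kamath and Tzamos round these vectors as the first step toward a structure theorem and an $\varepsilon$-cover of size $n^{k^2}2^{\mathrm{poly}(k/\varepsilon)}$. We determine how far their rounding can be improved, and what it costs to make a cover preserve supports.

Removing all probabilities from $(0,c)$ has worst-case total variation cost $\Theta(\min\{1,ck^2\})$ for every $n\ge k/2$. Their bound was $\tilde O(c^{1/2}k^{5/2})$. Rounding to multiples of $1/z$ costs $\Theta(\min\{1,k^2/z\})$, where the earlier bound was at least exponential in $k$. If $\mathrm{poly}(k/\varepsilon)$ balls are exempt, the right value of $z$ for small error $\varepsilon$ and unrestricted $n$ falls to $\Theta(\sqrt k/\varepsilon)$. Finally, for $n=2^k$ and small constant $\varepsilon$, the smallest cover that keeps every ball within its original support has size $\exp(k^{\Theta(\sqrt k)})$.

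## 1 Introduction

An $(n,k)$-PMD $M^\rho$ is specified by an $n\times k$ row-stochastic matrix $\rho$. Ball $i$ independently chooses bin $a$ with probability $\rho_{ia}$, and we observe the bin counts. Rounding the rows one at a time incurs an error that grows with $n$. The theory developed by Daskalakis, Kamath and Tzamos [DKT15] rests on the fact that coordinated rounding avoids this growth. We ask three questions about its limits.

1. How coarsely can $\rho$ be rounded, independently of $n$?
2. What changes if a few rows are set aside, like the sparse component in [DKT15]?
3. Can a small cover respect the set of bins available to each ball?

Call a row *$c$-separated* if it has no entry in $(0,c)$, and a *$z$-grid row* if its entries are multiples of $1/z$. A matrix $\hat\rho$ *respects* $\rho$ if $\rho_{ia}=0$ implies $\hat\rho_{ia}=0$. Throughout, $k\ge2$.

**Rounding PMDs.** For $k=2$, Daskalakis and Papadimitriou [DP07] rounded to $z$-grid rows with error $O(z^{-1/2})$. For general $k$ they obtained error $O(f(k)z^{-1/5}\log z)$ on a grid of spacing $2^{-k}/z$, with $f$ at least exponential [DP08]. Lemma 1 of [DKT15] achieves the weaker goal of $c$-separation with error $O(c^{1/2}k^{5/2}\log^{1/2}(1/ck))$, and is reused in [DDKT16]. These are the best explicit $n$-independent bounds we know of. We show that the two rounding problems have the same answer.

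**Theorem 1 (Rounding).**

(a) *For all $n\ge\lfloor k/2\rfloor$ and $c\in(0,1]$, some $(n,k)$-PMD is at distance at least $\frac1{300}\min\{1,ck^2\}$ from every PMD with $c$-separated rows.*

(b) *For every $\rho$ and integer $z\ge1$, each entry of $\rho$ can be rounded up or down to a multiple of $1/z$ so that the result $\hat\rho$ is row-stochastic, respects $\rho$, and satisfies*
$$d_{\rm TV}(M^\rho,M^{\hat\rho})\le 1003\,k^2/z .$$
*The bound also holds after deleting any one row from both matrices. For rational $\rho$, the matrix $\hat\rho$ can be found in polynomial time.*

A $z$-grid row is $(1/z)$-separated. So (a) with $c=1/z$ shows that (b) is optimal up to a constant factor, and (b) with $z=\lfloor1/c\rfloor$ shows the same for (a). The threshold $c\approx\varepsilon^2/k^5$ of [DKT15] can therefore be raised to order $\varepsilon/k^2$, and no further.

**Rounding with exceptions.** The example behind Theorem 1(a) has only $\lfloor k/2\rfloor$ random rows. Once such rows can be set aside, a different obstruction takes over.

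**Theorem 2 (Rounding with Exceptions).**

(a) *Fix $k$, $m$ and $c\in(0,1]$. For all sufficiently large $n$, some $(n,k)$-PMD is at distance $\Omega(\min\{1,c\sqrt k\})$ from every PMD in which all but $m$ rows are $c$-separated.*

(b) *Let $\varepsilon\in(0,1)$ and let $z\ge6\sqrt k/\varepsilon$ be an integer. Every $\rho$ is respected by some $\hat\rho$ with $d_{\rm TV}(M^\rho,M^{\hat\rho})\le\varepsilon$ in which all but $\mathrm{poly}(k/\varepsilon)$ rows are $z$-grid rows.*

**Covers for PMDs.** Theorem 2 of [DKT15] gives an $\varepsilon$-cover of size $n^{k^2}2^{\mathrm{poly}(k/\varepsilon)}$, whereas the cover in [DP08] is at least doubly exponential in $k$. Later work gave proper covers, including one of size $n^{O(k)}2^{\mathrm{poly}(k/\varepsilon)}$, and lower bounds for $\varepsilon$ very small in terms of $k$ [DDKT16, DKS16].

The cover in [DP08] has an additional property, which is what makes it contain an approximate equilibrium of every anonymous game. Call a set of $n\times k$ row-stochastic matrices a *support-preserving $\varepsilon$-cover* if, for every $\rho$, some member has a row permutation $\hat\rho$ that respects $\rho$ and satisfies $d_{\rm TV}(M^\rho,M^{\hat\rho})\le\varepsilon$. Let $N(n,k,\varepsilon)$ be the least size of such a set.

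**Theorem 3 (Support-Preserving Covers).** *Let $k$ be sufficiently large, let $k^{-1/2}\le\varepsilon\le1/500$, and put $D=(\sqrt k/\varepsilon)\log(2\varepsilon\sqrt k)$. For all $n\ge2^k$,*
$$\exp\big(e^{\Omega(D)}\big)\ \le\ N(n,k,\varepsilon)\ \le\ (n+1)^{e^{O(D)}} .$$

At $n=2^k$ and constant $\varepsilon\le 1/500$, ordinary covers have size $2^{\mathrm{poly}(k)}$, while $N=\exp(k^{\Theta(\sqrt k)})$. At $\varepsilon=k^{-1/2}$ we get $N=\exp(2^{\Theta(k)})$. Thus the cover size of [DKT15] cannot be achieved with supports preserved. The closest earlier lower bound of this kind is for oblivious algorithms in two-strategy anonymous games [DP09], and concerns the dependence on $\varepsilon$.

**Additional results: perturbations and games.** Theorem 1(b) comes from an inequality that needs no assumption on $n$, on the size of the probabilities, or on the covariance. For a vector or matrix, $\|\cdot\|_1$ is the sum of the absolute values of its entries.

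**Theorem 4 (Perturbation).** *If $\rho$ and $\rho+\Delta$ are $n\times k$ row-stochastic matrices, then*
$$d_{\rm TV}(M^\rho,M^{\rho+\Delta})\ \le\ 1000\,k\max_i\|\Delta_i\|_1+\|\Delta^{\mathsf T}\rho\|_1 .$$

**Corollary 1.** *Every anonymous game with $k$ strategies and payoffs in $[0,1]$ has an $O(k^2/z)$-well-supported Nash equilibrium whose probabilities are multiples of $1/z$.*

The grids available for general games grow with the number of players [BBP14]. Our lower bounds concern distributions, and we do not claim that Corollary 1 is optimal for games.

### 1.1 Approach

**Rounding.** If each ball almost always stays in its own bin, the histogram reveals both the origin and the destination of a rare move. This exposes about $k^2/4$ probabilities, and each can be made to cost $\Omega(c)$.

For the upper bound, we move $\rho$ along a line and differentiate. The derivative involves the law of the sum with ball $i$ removed. We imitate removing that ball by *subtracting an independent copy of it*. The resulting main terms cancel when $\Delta^{\mathsf T}\rho=0$, which is only $k^2$ linear conditions. The errors are second differences of the PMD. An entropy argument bounds their weighted sum by $O(k)$, in analogy with Foster's theorem on effective resistances [Fos49].

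**Exceptions.** Replacing a row by the empirical distribution of $z$ draws, as in [Alt94, LMM03], shrinks its expected covariance by the factor $1-1/z$. Some shrinkage of this order is unavoidable, and in a $k$-dimensional Gaussian it costs about $\sqrt k/z$.

**Covers.** For the same reason, a row that is uniform on $r\ll\sqrt k/\varepsilon$ bins must usually keep more than half of its support. If the supports come from an error-correcting code, an approximating matrix then reveals most of the codewords used.

## 2 Preliminaries

### 2.1 Parameters

Logarithms are natural. The letter $C$ and asymptotic notation hide absolute constants. We write $H$ for entropy, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Three results quoted from the literature are stated in Appendix A.

### 2.2 Definitions

We identify finitely supported signed measures on $\mathbb Z^k$ with Laurent polynomials in $x_1,\dots,x_k$, so that convolution is multiplication. The $\ell_1$ norm of the coefficients, written $\|f\|$, is submultiplicative, and $d_{\rm TV}(P,Q)=\frac12\|P-Q\|$.

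Row $i$ of $\rho$ becomes $p_i=\sum_a\rho_{ia}x_a$. Put $P_S=\prod_{i\in S}p_i$, $P=P_{[n]}=M^\rho$ and $P_{-i}=P_{[n]\setminus i}$. Let $f^*(x)=f(x_1^{-1},\dots,x_k^{-1})$. For a real linear form $f=\sum_af_ax_a$,
$$ff^*-\Big(\sum_af_a\Big)^2=\frac12\sum_{a,b}f_af_b\,\frac{(x_a-x_b)^2}{x_ax_b}.\tag{1}$$

Ball $i$ has covariance $\Sigma_i=\operatorname{diag}(\rho_i)-\rho_i\rho_i^{\mathsf T}$, whose trace is $1-|\rho_i|^2$. Put $\Sigma_S=\sum_{i\in S}\Sigma_i$. As noted in [DDKT16], $\Sigma=\Sigma_{[n]}$ is the Laplacian of the graph on the bins with edge weights $w_{ab}=\sum_i\rho_{ia}\rho_{ib}$.

## 3 Rounding PMDs

### 3.1 The Lower Bound

*Proof of Theorem 1(a).* Let $m=\lfloor k/2\rfloor$ and choose distinct bins $u_1,\dots,u_m,v_1,\dots,v_m$. Put
$$\theta=\min\{c/4,\ 1/(100m^2)\},\qquad \tau=m^2\theta\le1/100 .$$
For $i\le m$, ball $i$ goes to each $v_j$ with probability $\theta$, and otherwise to $u_i$. All other balls go to $v_1$. Call this PMD $P$.

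Let $y$ be the outcome in which each ball $i\le m$ goes to $u_i$, and let $y^{ij}=y-e_{u_i}+e_{v_j}$. Then
$$P(y)\ge1-\tau,\qquad (1-\tau)\theta\le P(y^{ij})\le\theta .$$

Suppose that $Q$ has $c$-separated rows and $d_{\rm TV}(P,Q)<\tau/3$. Then $Q(y)\ge1-2\tau$. Give each ball $r$ of $Q$ a most likely bin, its *home*, and let $q_r$ be the probability that it leaves home.

We claim that $\sum_rq_r\le3\tau$. Convolution cannot increase the largest atom, so the sum of any subset of the balls has an atom of mass at least $1-2\tau$. In particular, every $q_r\le2\tau$. If the claim fails, some subset therefore has $3\tau<\sum q_r\le5\tau$. Exactly one ball of this subset leaves home with probability at least $3\tau(1-5\tau)>2\tau$. Hence the all-at-home value of its sum has mass less than $1-2\tau$. Every other value has mass at most $5\tau$, a contradiction.

It follows that the all-at-home outcome of $Q$ is $y$, since both have mass above $1/2$. So exactly one ball has home $u_i$. The outcome $y^{ij}$ arises from a single departure only when that ball goes to $v_j$. This event has probability either $0$ or at least $c(1-3\tau)\ge2\theta$. In both cases its probability differs from $P(y^{ij})$ by at least $(1-\tau)\theta$. Two or more balls leave home with probability at most $(3\tau)^2/2$. Therefore
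$$2d_{\rm TV}(P,Q)\ge\sum_{i,j}|P(y^{ij})-Q(y^{ij})|\ge(1-\tau)\tau-4.5\tau^2>0.9\tau ,$$
a contradiction. Finally, $m\ge k/3$ gives $\tau/3\ge\frac1{300}\min\{1,ck^2\}$. ∎

### 3.2 The Upper Bound

We prove Theorem 4 and Theorem 1(b) in three steps.

**Step 1: smoothness on average.** The entropy of a PMD is determined by its covariance up to $O(k)$.

**Lemma 1.** *Every PMD $P$ on $k$ bins with covariance $\Sigma$ satisfies*
$$-4.5k\le H(P)-\tfrac12\log\det(I+\Sigma)\le1.5k .$$

For a uniformly random subset $R\subseteq[n]$, define
$$d(a,b)=\mathbb E\,\|(x_a-x_b)P_R\|^2,\qquad d_i(a,b)=\mathbb E\,\|(x_a-x_b)P_{R\setminus i}\|^2 .$$
Lemma 1 yields our analogue of Foster's theorem. Both lemmas are proved in Appendix B.

**Lemma 2.** $\ \sum_i\sum_{a,b}\rho_{ia}\rho_{ib}\,d_i(a,b)\le F:=224k.$

Submultiplicativity and the triangle inequality give
$$d(a,b)\le d_i(a,b)\le4,\qquad d(a,b)\le2d(a,l)+2d(b,l).\tag{2}$$
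We also have
$$\|(x_a-x_b)^2P\|\le d(a,b),\qquad\|(x_a-x_b)^2P_{-i}\|\le d_i(a,b).\tag{3}$$
This is the usual splitting argument for higher differences (see, e.g., [RR15]). Since $P=P_RP_{R^c}$,
$$\|(x_a-x_b)^2P\|\le\tfrac12\|(x_a-x_b)P_R\|^2+\tfrac12\|(x_a-x_b)P_{R^c}\|^2 .$$
Averaging over $R$ gives the first bound, and the second is proved in the same way.

**Step 2: interpolation.**

*Proof of Theorem 4.* Put $\eta=\max_i\|\Delta_i\|_1$ and $\beta=\|\Delta^{\mathsf T}\rho\|_1$. We may assume $\eta\le1/16$, since otherwise the bound exceeds $1$.

Let $\rho^t=\rho+t\Delta$ and $\delta_i=\sum_a\Delta_{ia}x_a$. Fix $t\in(0,1]$, and let $p_i^t$, $P^t$, $d$ and $d_i$ refer to $\rho^t$. Since $p_i^tP^t_{-i}=P^t$ and $(p_i^t)^*=p_i^*+t\delta_i^*$,
$$\frac{\partial P^t}{\partial t}=\sum_i\delta_iP^t_{-i}
=\sum_i\delta_i\big(1-p_i^t(p_i^t)^*\big)P^t_{-i}+\Big(\sum_i\delta_ip_i^*\Big)P^t+t\Big(\sum_i\delta_i\delta_i^*\Big)P^t .$$

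By (1), (3) and Lemma 2, the first term has norm at most $\eta F/2$. The second has norm at most $\beta$, because $\sum_i\delta_ip_i^*=\sum_{a,b}(\Delta^{\mathsf T}\rho)_{ab}\,x_a/x_b$. Each row of $\Delta$ sums to zero, so by (1) and (3) the third has norm at most $tB/2$, where
$$B=\sum_i\sum_{a,b}|\Delta_{ia}||\Delta_{ib}|\,d(a,b).$$

To bound $B$, let
$$A=\sum_i\sum_{a,l}|\Delta_{ia}|\,\rho_{il}\,d(a,l).$$
Averaging the last inequality of (2) over $l\sim\rho_i$ gives $B\le4\eta A$. Next write $|\Delta_{ia}|=2\Delta_{ia}^+-\Delta_{ia}$. Since $d\le4$,
$$A\le2\sum_i\sum_{a,l}\Delta^+_{ia}\,\rho_{il}\,d(a,l)+4\beta .$$
Now use $\rho_{il}\le\rho^t_{il}+|\Delta_{il}|$ and $\Delta^+_{ia}\le\rho^t_{ia}/t$. By (2) and Lemma 2,
$$A\le 2F/t+2B+4\beta .$$
Hence $B\le8\eta F/t+B/2+\beta$, and so $tB/2\le8\eta F+\beta$.

Altogether $\|\partial P^t/\partial t\|\le8.5\,\eta F+2\beta$. Integrating over $t$ and halving gives distance at most $952\,k\eta+\beta$. ∎

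**Step 3: choosing the rounding.** We use a dimension count in the style of Beck and Fiala [BF81].

*Proof of Theorem 1(b).* Consider the polytope of row-stochastic matrices $\rho'$ satisfying
$$\lfloor z\rho_{ia}\rfloor\le z\rho'_{ia}\le\lceil z\rho_{ia}\rceil\quad\text{for all }i,a,\qquad(\rho'-\rho)^{\mathsf T}\rho=0 .$$
It contains $\rho$. Take a vertex $\tilde\rho$, which linear programming finds in polynomial time.

Suppose $\tilde\rho$ has $f$ entries off the grid, lying in $g$ rows. These entries are strictly between their bounds and occur in at most $g+k^2$ equality constraints. Since $\tilde\rho$ is a vertex, $f\le g+k^2$. Each of the $g$ rows sums to $1$, so it has at least two entries off the grid. Thus $g\le f/2$ and $f\le2k^2$.

Round the remaining entries up or down, keeping the row sums equal to $1$. This is possible because the fractional parts in each row of $z\tilde\rho$ sum to an integer. Call the result $\hat\rho$, and put $\Delta=\hat\rho-\rho$. Then $\hat\rho$ respects $\rho$, and
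$$\max_i\|\Delta_i\|_1\le k/z,\qquad\|\Delta^{\mathsf T}\rho\|_1=\|(\hat\rho-\tilde\rho)^{\mathsf T}\rho\|_1\le\|\hat\rho-\tilde\rho\|_1\le2k^2/z .$$
Deleting one row increases the second quantity by at most $k/z$. Now apply Theorem 4. ∎

*Proof of Corollary 1.* As in [DP08], round an exact Nash equilibrium. By the row-deleted form of Theorem 1(b), the expected payoff of each pure strategy changes by at most $1003k^2/z$. Every strategy still in use was a best response before rounding, so it is now within $2006k^2/z$ of the best payoff. ∎

## 4 Rounding with Exceptions

The remaining lower bounds use the following lemma, proved in Appendix C. It says that a loss of total variance is visible in total variation.

**Lemma 3.** *Let $X$ and $X'$ be sums of independent vectors in $\{0,e_1,\dots,e_\ell\}$, with covariances $\Sigma$ and $\Sigma'$. If $\Sigma\preceq\lambda I$ with $\lambda>0$, and $\operatorname{tr}\Sigma'\le\operatorname{tr}\Sigma$, then*
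$$d_{\rm TV}(X,X')\ge\frac1{200}\min\Big\{1,\frac{\operatorname{tr}\Sigma-\operatorname{tr}\Sigma'}{2\lambda\sqrt\ell}\Big\}-\frac{C\ell}{\sqrt\lambda}.$$

*Proof of Theorem 2(a).* Let $\ell=k-1$ and $\theta=\min\{c/2,1/k\}$. Take every row to be $(\theta,\dots,\theta,1-\ell\theta)$, and let $X$ consist of the first $\ell$ coordinates. With $\lambda=n\theta$ and $L=\ell\lambda$, we have $\Sigma\preceq\lambda I$ and $\operatorname{tr}\Sigma=(1-\theta)L$.

Let $X'$ be the same projection of a competing PMD $M^{\rho'}$, and let $L'$ be the mean of its coordinate sum. All but $m$ rows are $c$-separated, so
$$\operatorname{tr}\Sigma'=L'-\sum_i\sum_{a\le\ell}(\rho'_{ia})^2\le(1-c)L'+m .$$

We may assume $d_{\rm TV}(X,X')\le1/2$. Each of the two coordinate sums has variance at most its mean. By Chebyshev's inequality, the intervals $L\pm3\sqrt L$ and $L'\pm3\sqrt{L'}$ must then meet, so $\sqrt{L'}\le\sqrt L+3$. For large $n$ this gives $\operatorname{tr}\Sigma-\operatorname{tr}\Sigma'\ge cL/4$. Lemma 3 bounds the distance below by
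$$\tfrac1{200}\min\{1,c\sqrt\ell/8\}-C\ell/\sqrt{n\theta},$$
and the last term tends to zero. ∎

*Proof of Theorem 2(b).* First apply Theorem 1(b) with $z_0=\lceil4012k^2/\varepsilon\rceil$. At a cost of $\varepsilon/4$, we may assume that all rows are $z_0$-grid rows.

*Setting rows aside.* We adapt the pruning in Lemma 3 of [DKT15]. Let $\Lambda\ge16k^2$ be chosen below, and put $T=\Lambda k^2z_0^2$. While some pair of distinct bins lies in the supports of at least one but fewer than $T$ remaining rows, set those rows aside. At most $k^2T$ rows are set aside, and we leave them unchanged.

In the covariance graph of the remaining rows, every edge has weight at least $\Lambda k^2$. Each row is supported in one connected component. Choose a root in each component and delete its coordinate, which is determined by the other coordinates of that component. Let $\mu$ and $\Sigma$ be the mean and covariance of what remains.

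We have $\Sigma\succeq\Lambda I$. Indeed, a unit vector vanishing at the roots has a coordinate of magnitude at least $k^{-1/2}$. By Cauchy–Schwarz along a path from that coordinate to its root, the Laplacian form is at least $\Lambda k^2\cdot k^{-2}$.

*Replacing the other rows.* If $q$ is the empirical distribution of $z$ draws from $\rho_i$, then $q$ is a $z$-grid row supported within the support of $\rho_i$, and
$$\mathbb E\,q=\rho_i,\qquad\mathbb E[\operatorname{diag}(q)-qq^{\mathsf T}]=(1-1/z)\Sigma_i .$$
Following the use of the Shapley–Folkman lemma in [DDKT16], apply Fact 3 to the sets of possible pairs $(q,\operatorname{diag}(q)-qq^{\mathsf T})$. They lie in dimension at most $2k^2$. Replace the at most $2k^2$ exceptional summands by arbitrary possible pairs. This yields $z$-grid rows whose total mean and covariance, with the roots deleted, satisfy
$$|\mu'-\mu|\le4k^2,\qquad\|\Sigma'-(1-1/z)\Sigma\|_F\le4k^2 .$$
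In particular, $\Sigma'\succeq(\Lambda/4)I$. The number of balls in each component is unchanged.

*Comparing the laws.* Apply Fact 2 in each component, both before and after the replacement. Then compare the two resulting Gaussians by Fact 1. Rounding them to integers cannot increase their distance. The replacement therefore costs at most
$$Ck^{9/2}\Lambda^{-1/20}+\frac{2k^2}{\sqrt\Lambda}+\frac32\Big(\frac{\sqrt k}{z}+\frac{4k^2}{\Lambda}\Big).$$
Since $z\ge6\sqrt k/\varepsilon$, this is at most $3\varepsilon/4$ for a suitable $\Lambda=\mathrm{poly}(k/\varepsilon)$. ∎

## 5 Covers for PMDs

We prove Theorem 3. Put $s=\sqrt k/\varepsilon$, so that $500\sqrt k\le s\le k$ and $D=s\log(2k/s)$.

### 5.1 The Lower Bound

**The code.** Let $r$ be the largest multiple of $4$ not exceeding $s/20000$, and let $q=\lfloor k/r\rfloor$. For large $k$ we have $r\ge8$, $q\ge256$ and $k/2\le qr\le k$. Identify $qr$ of the bins with $[r]\times\mathbb Z_q$. A word $w\in\mathbb Z_q^r$ defines the set of bins $\{(j,w_j):j\in[r]\}$. Its *orbit* consists of the $q$ words obtained by adding a constant to every letter. The sets of one orbit partition the $qr$ bins.

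Choose orbits greedily so that any two chosen words agree in at most $r/2$ positions. One orbit excludes at most $q\cdot2^rq^{r/2}$ words, so we obtain at least $q^{r/2-1}2^{-r}\ge q^{r/4}$ orbits. Arrange $2J$ of them in pairs, where $J=\lfloor q^{r/4}/2\rfloor=e^{\Omega(D)}$, and call their sets *code sets*. Distinct code sets share at most $r/2$ bins.

**The instances.** A string $b\in\{0,1\}^J$ selects one orbit from each pair, and hence a family $\mathcal F_b$ of $qJ$ code sets. Note that $qJ\le q^r\le2^k\le n$. Put $h=\lfloor n/(qJ)\rfloor$ and $n_0=hqJ\ge n/2$.

For each set in $\mathcal F_b$, the matrix $\rho^b$ has $h$ rows uniform on that set. Its other $n-n_0$ rows are deterministic. Any matrix respecting $\rho^b$ has the same deterministic rows in those positions, so we can ignore them. Each of the $qr$ bins then has mean $\lambda=n_0/(qr)$, and so $\Sigma\preceq\lambda I$.

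**Most rows stay wide.** Call a row *wide* if its support has more than $r/2$ bins. Suppose $\hat\rho$ respects $\rho^b$ and the two PMDs are $\varepsilon$-close. Summing over the $n_0$ rows,
$$\operatorname{tr}\Sigma-\operatorname{tr}\hat\Sigma=\sum_i\big(|\hat\rho_i|^2-1/r\big).$$
By Cauchy–Schwarz every term is nonnegative, and a row that is not wide contributes at least $1/r$. If more than $n_0/10$ of these rows were not wide, then
$$\frac{\operatorname{tr}\Sigma-\operatorname{tr}\hat\Sigma}{2\lambda\sqrt k}\ge\frac{qr}{20r\sqrt k}\ge\frac{\sqrt k}{40r}\ge500\varepsilon .$$
Lemma 3 would give distance at least $2.5\varepsilon-Ck/\sqrt\lambda$. This exceeds $\varepsilon$ for large $k$, because $\lambda\ge2^k/(2k)$ and $\varepsilon\ge k^{-1/2}$. So $\hat\rho$ has at least $0.9n_0$ wide rows.

**Counting.** The support of each wide row lies in exactly one code set, and that set belongs to $\mathcal F_b$. Each code set accounts for at most $h$ rows. The wide rows therefore identify at least $0.9qJ$ members of $\mathcal F_b$, and hence at least $0.9J$ bits of $b$. This identification depends only on the unordered rows of $\hat\rho$. So one member of a cover serves at most $2^{0.1J}$ instances, and
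$$N(n,k,\varepsilon)\ge2^{0.9J}=\exp(e^{\Omega(D)}).$$
∎

### 5.2 The Upper Bound

Apply Theorem 2(b) with $z=\lceil6s\rceil$, and count its possible outputs up to row order. By its proof, the exceptional rows are $z_0$-grid rows. Since $\varepsilon\ge k^{-1/2}$, they can be chosen in $2^{\mathrm{poly}(k)}$ ways. The remaining rows are described by the multiplicity of each $z$-grid row, and there are
$$\binom{z+k-1}{z}\le\big(e(1+k/z)\big)^z=e^{O(D)}$$
such rows. Since $D\ge\sqrt k$, the total count is at most $(n+1)^{e^{O(D)}}$. ∎

## A Useful Tools

**Fact 1.** *For positive definite $A,B$, let $\gamma=\|A^{-1/2}BA^{-1/2}-I\|_F$. Then*
$$\tfrac1{200}\min\{1,\gamma\}\le d_{\rm TV}\big(\mathcal N(\mu,A),\mathcal N(\nu,B)\big)\le\tfrac32\gamma+\tfrac12|A^{-1/2}(\mu-\nu)| .$$

For equal means this is Theorem 1.1 of [DMR18], with lower constant $1/100$. For unequal means, the upper bound follows from the triangle and Pinsker inequalities. The lower bound follows by taking the difference of two independent samples, which removes the means and at most doubles the distance.

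**Fact 2** ([DDKT16, Theorem 1]). *Let $X$ be a sum of independent vectors in $\{0,e_1,\dots,e_\ell\}$, where $\ell<k$, with mean $\mu$ and covariance $\Sigma\succeq\Lambda I$. Then $X$ is within distance $Ck^{7/2}\Lambda^{-1/20}$ of $\mathcal N(\mu,\Sigma)$ rounded coordinatewise to the nearest integer.*

**Fact 3** (Shapley–Folkman; see [Sta69]). *For finite sets $A_i\subset\mathbb R^\ell$, every point of $\sum_i\operatorname{conv}A_i$ can be written as $\sum_ia_i$, with $a_i\in\operatorname{conv}A_i$ for all $i$ and $a_i\in A_i$ for all but at most $\ell$ indices.*

Theorems 1 and 4 use none of these facts.

## B Details from Section 3

### B.1 Proof of Lemma 1

For the upper bound, add an independent vector uniform on $[0,1]^k$. The result has differential entropy $H(P)$ and covariance $\Sigma+I/12$. Gaussians maximize entropy at a given covariance, so
$$H(P)\le\tfrac12\log\det(I+\Sigma)+\tfrac k2\log(2\pi e),$$
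and $\frac12\log(2\pi e)<1.5$.

For the lower bound, let $\zeta_1,\dots,\zeta_k$ be independent and uniform on the unit circle. We start from the familiar Fourier estimate (compare [DDKT16, DKS16])
$$|P(\zeta)|^2=\prod_i\Big(1-\sum_{a<b}\rho_{ia}\rho_{ib}|\zeta_a-\zeta_b|^2\Big)\le\exp\Big(-\sum_{a<b}w_{ab}|\zeta_a-\zeta_b|^2\Big).$$
Add to the covariance graph a vertex $0$, with $\zeta_0=1$, joined to every bin by an edge of weight $1$. Discard edges of weight zero. For an edge $f=ab$, write $g_f=|\zeta_a-\zeta_b|^2\le4$. Jensen's inequality and Parseval's identity give
$$e^{-H(P)}\le\mathbb E_\zeta|P(\zeta)|^2\le e^{4k}\,\mathbb E_\zeta\exp\Big(-\sum_fw_fg_f\Big).\tag{4}$$

By the matrix-tree theorem, $\det(I+\Sigma)=\sum_T\prod_{f\in T}w_f$, where $T$ ranges over the spanning trees of the enlarged graph. Draw $T$ with probability proportional to its weight, and let $\alpha_f=\Pr[f\in T]>0$. Then $\sum_f\alpha_f=k$ and
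$$\sum_fw_fg_f=\mathbb E_T\sum_{f\in T}(w_f/\alpha_f)\,g_f .$$

Along the edges of a fixed tree, the ratios $\zeta_a/\zeta_b$ are independent and uniform. Also $|1-e^{\mathrm i\theta}|\ge2|\theta|/\pi$ on $[-\pi,\pi]$, which gives $\mathbb E_\zeta e^{-vg_f}\le v^{-1/2}$ for all $v>0$. Hölder's inequality, with the tree probabilities as weights, now yields
$$\log\mathbb E_\zeta\exp\Big(-\sum_fw_fg_f\Big)\le\mathbb E_T\log\mathbb E_\zeta\exp\Big(-\sum_{f\in T}\frac{w_f}{\alpha_f}g_f\Big)\le-\frac12\sum_f\alpha_f\log\frac{w_f}{\alpha_f}.\tag{5}$$

Finally, as in [AOV18], bound $H(T)$ by the sum of the entropies of the edge indicators. Each is at most $\alpha_f+\alpha_f\log(1/\alpha_f)$. Hence
$$\log\det(I+\Sigma)=H(T)+\sum_f\alpha_f\log w_f\le k+\sum_f\alpha_f\log\frac{w_f}{\alpha_f}.\tag{6}$$
Combining (4), (5) and (6) gives $H(P)\ge\frac12\log\det(I+\Sigma)-4.5k$. ∎

### B.2 Proof of Lemma 2

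Let $R_u$ contain each index independently with probability $u$. Put $\Phi(S)=\frac12\log\det(I+\Sigma_S)$, and define the polynomials
$$h(u)=\mathbb E\,H(P_{R_u}),\qquad\varphi(u)=\mathbb E\,\Phi(R_u).$$

*Bounding $\varphi'$.* Fix $S$ and $i\in S$, and let $K=I+\Sigma_S$. Since $\Sigma_i\preceq I\preceq K-\Sigma_i$, we have $K\preceq2(K-\Sigma_i)$. Therefore
$$\Phi(S)-\Phi(S\setminus i)\le\tfrac12\operatorname{tr}\big((K-\Sigma_i)^{-1}\Sigma_i\big)\le\operatorname{tr}(K^{-1}\Sigma_i).$$
The right sides sum over $i\in S$ to $\operatorname{tr}(K^{-1}\Sigma_S)\le k$. Thus
$$u\varphi'(u)=\mathbb E\sum_{i\in R_u}\big(\Phi(R_u)-\Phi(R_u\setminus i)\big)\le k .$$
It follows that $\varphi(1/2)-\varphi(1/4)\le k$. By Lemma 1, $h(1/2)-h(1/4)\le7k$.

*Bounding $h'$.* We have
$$h'(u)=\sum_i\mathbb E\big[H(p_iP_{R_u\setminus i})-H(P_{R_u\setminus i})\big].$$
For a distribution $Q$, the increment $H(p_iQ)-H(Q)$ is the mutual information between ball $i$ and its sum with an independent draw from $Q$. By data processing, it cannot increase when more balls are added to $Q$. This is the Kaimanovich–Vershik inequality [KV83]. So $h'$ is nonincreasing, and $h'(1/2)\le28k$.

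*From entropy to distance.* The same increment equals $\sum_a\rho_{ia}\,\mathrm{KL}(x_aQ\,\|\,p_iQ)$. The triangle and Pinsker inequalities give
$$\sum_{a,b}\rho_{ia}\rho_{ib}\|(x_a-x_b)Q\|^2\le4\sum_a\rho_{ia}\|x_aQ-p_iQ\|^2\le8\big(H(p_iQ)-H(Q)\big).$$
Take $Q=P_{R_{1/2}\setminus i}$, average, and sum over $i$. The result is at most $8h'(1/2)\le224k$. ∎

## C Details from Section 4

*Proof of Lemma 3.* Let $G\sim\mathcal N(0,\lambda I)$ be independent of everything else. For a measurable set $E$, the function $y\mapsto\Pr[y+G\in E]$ has third derivative in direction $v$ of magnitude at most $C|v|^3\lambda^{-3/2}$. This follows by differentiating the Gaussian density.

We use Lindeberg's method, replacing the summands of $X$ one at a time by Gaussians with the same mean and covariance $\Sigma_i$. A centered summand has norm at most $\sqrt2$, and $\operatorname{tr}\Sigma_i\le1$. So both the summand and its replacement have centered third absolute moment at most $C\operatorname{tr}\Sigma_i$. By Taylor's theorem,
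$$d_{\rm TV}\big(X+G,\ \mathcal N(\mathbb EX,\Sigma+\lambda I)\big)\le C\lambda^{-3/2}\operatorname{tr}\Sigma\le C\ell/\sqrt\lambda .$$
The same bound holds for $X'$, because $\operatorname{tr}\Sigma'\le\operatorname{tr}\Sigma$.

Let $A=\Sigma+\lambda I\preceq2\lambda I$ and $B=\Sigma'+\lambda I$. Then
$$\|A^{-1/2}BA^{-1/2}-I\|_F\ge\frac{\|\Sigma-\Sigma'\|_F}{2\lambda}\ge\frac{\operatorname{tr}\Sigma-\operatorname{tr}\Sigma'}{2\lambda\sqrt\ell}.$$
The lemma follows from Fact 1, the triangle inequality, and $d_{\rm TV}(X,X')\ge d_{\rm TV}(X+G,X'+G)$. ∎
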